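# ON POPULATION MONOTONE SHARING OF INDEPENDENT LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider insurance takers with independent losses who form a pool and settle its balance with one insurer. We construct comonotone sharing rules under which the share of every member decreases in convex order whenever the pool grows. The rules use a lottery at atoms of the pooled loss, but need no log-concavity or other shape condition. If each loss has range at most $b$, the payment between pool and insurer is bounded by an absolute constant times $b$, however large the pool. For arbitrary integrable losses, the Expected Shortfalls of the total share and of the pooled loss differ, at every level, by at most an absolute constant times that of the largest absolute loss. Both bounds are optimal up to the constant. We apply this to the coalitional insurance problem with nonnegative losses, concave distortions and no budget constraint. Its value can be divided so that nobody loses by the entry of others, with an imbalance of at most a constant times the premium of the largest claim.

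2020 *Mathematics Subject Classification*: 91G05, 91A12, 60E15.

*Key words and phrases*: risk sharing, reinsurance, population monotonicity, convex order, comonotonicity.

## 1. Introduction

Cooperation among holders of insurance risks has been studied since Borch (1962). For risk averse agents, efficiency leads to *comonotone* allocations, in which all shares are nondecreasing functions of one random variable. We refer to Landsberger and Meilijson (1994), Jouini et al. (2008), and Ludkovski and Rüschendorf (2008).

Kiesel and Rüschendorf (2013) let a coalition $S$ of insurance takers pool their losses to $X_S=\sum_{i\in S}X_i$, buy a contract $I$ under a pricing rule $\pi$, and redistribute the remainder. Without a budget constraint the value of their problem is

$$v(S)=\inf_{0\le I(x)\le x}\widehat\varrho_S\big(X_S-I(X_S)+\pi(I(X_S))\big),\tag{1.1}$$

where $\widehat\varrho_S$ is the infimal convolution of the members' risk functionals. They ask whether cooperation is preferable and answer by comparing total risks. A pool, however, needs the consent of each member, also when it admits newcomers or merges with another pool. This is the requirement of *population monotonicity* (Sprumont (1990)). In this paper we determine, up to a constant, how much the insurer has to take over so that this requirement can be met for arbitrary independent losses.

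For an integrable $Y$ with quantile function $q_Y$ and for $0<\alpha\le1$ put

$$L_Y(\alpha)=\int_{1-\alpha}^1q_Y(u)\,du=\inf_{d\in\mathbb R}\{\alpha d+\mathbf E(Y-d)_+\},\qquad \mathrm{ES}_\alpha(Y)=\frac{L_Y(\alpha)}{\alpha}.\tag{1.2}$$

The function $L_Y$ is concave in $\alpha$ and additive over comonotone variables. The convex order $Y\le_{\rm cx}Y'$ holds if and only if $L_Y\le L_{Y'}$ with equality at $1$.

Throughout, the losses $X_i$ are independent and integrable, and a *pool* is a finite nonempty set $S$ of indices. Constant losses can be left with their owners, so we assume that there are none. Let $U_S$ be uniform on $(0,1)$ with $X_S=q_{X_S}(U_S)$. If $X_S$ has a continuous law, then $U_S$ is a function of $X_S$. Otherwise it involves an independent lottery at the atoms (Rüschendorf (2009)).

A *comonotone rule* assigns integrable shares $Y_{i,S}=y_{i,S}(U_S)$, where the functions $y_{i,S}$ are nondecreasing and depend only on the laws of the losses in $S$. It is *population monotone* if

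$$Y_{i,T}\le_{\rm cx}Y_{i,S}\le_{\rm cx}X_i\qquad\text{for all } i\in S\subseteq T.\tag{1.3}$$

Every agent whose preferences respect the convex order then agrees to join and to admit others. We write

$$Y_S=\sum_{i\in S}Y_{i,S},\qquad R_S=X_S-Y_S,\qquad M_S=\max_{i\in S}|X_i|.$$

The balance $R_S$ is settled with the insurer. It has mean zero and may have either sign, so it is an unrestricted contract net of its expected value.

Full insurance, $Y_{i,S}=\mathbf EX_i$, satisfies (1.3). For $n$ similar losses of finite variance it cedes a risk of order $\sqrt n$. We show that the order of a single claim suffices. For bounded losses there is a population monotone comonotone rule with

$$|R_S|\le C_1b\quad\text{a.s.}\tag{1.4}$$

whenever each loss in $S$ has range at most $b$ (Theorem 2.3). For integrable losses there is such a rule with

$$|\mathrm{ES}_\alpha(Y_S)-\mathrm{ES}_\alpha(X_S)|\le C\,\mathrm{ES}_\alpha(M_S)\qquad\text{for all } S \text{ and } \alpha\tag{1.5}$$

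(Theorem 3.4). The constants are absolute, and neither can be taken smaller than $1/70$.

Earlier results obtain exact balance under structural assumptions. The conditional mean rule $\mathbf E[X_i\mid X_S]$ of Denuit and Dhaene (2012) satisfies (1.3) for independent losses; see Denuit and Robert (2021). It is comonotone for log-concave densities by Efron (1965), but not in general. For two-point losses whose sums insured have distinct subset sums, it leaves every member with the original loss. Comonotone improvement repairs this pool by pool but does not relate different pools.

Chen, Hu and Wang (2017) and Chen et al. (2019) obtain population monotone allocations for independent log-concave risks, under distortion risk measures and in newsvendor games respectively. Blier-Wong and Lauzier (2026) give further sufficient conditions, among others for elliptical, exchangeable and comonotone risks. They stress that a rule should need no knowledge of future entrants. The rules in (1.4) and (1.5) have this property, and they do not depend on preferences either.

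Our method is to keep the conditional mean but change what is observed. The losses of the other members are replaced by a log-concave noise built from the Cramér transform of the pooled loss. Log-concavity gives monotone shares, and the noise becomes more dispersed as the pool grows. The shares nearly add up because each is close to an Esscher premium with a common parameter.

Section 2 treats bounded losses. Section 3 treats unbounded losses and contains the lower bound. In Section 4 we return to (1.1). Two tools, on noisy observations and on quantiles of sums, are proved in the appendices.

## 2. Bounded losses

In this section all losses are bounded. We first construct the rule and then estimate its balance.

**2.1. Construction of the rule.** Let $Z$ be bounded and nonconstant, with mean $\mu$ and essential bounds $\underline z<\overline z$. Put $\Lambda(t)=\log\mathbf Ee^{tZ}$. The Esscher premium $\Lambda'(t)$ is the mean of $Z$ under the measure $\mathbf P_t$ with density $D_t=e^{tZ-\Lambda(t)}$. The map $\Lambda'$ is an increasing bijection from $\mathbb R$ onto $(\underline z,\overline z)$, and we denote its inverse by $\tau$. The Cramér transform

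$$\Lambda^*(x)=x\tau(x)-\Lambda(\tau(x))$$

is convex, has derivative $\tau$, and attains its minimum $0$ at $\mu$.

The *noise* $W_Z$ of $Z$ is a random variable, independent of all losses, with the log-concave density

$$f(x)=\kappa^{-1}e^{-\Lambda^*(x)},\qquad \underline z<x<\overline z,\tag{2.1}$$

where $\kappa$ is the normalizing constant. This is the saddlepoint density of Daniels (1954) without its variance factor. Note that $W_{-Z}$ has the law of $-W_Z$. We also put

$$H_Z(t)=\Lambda^*(\Lambda'(t))=t\Lambda'(t)-\Lambda(t)=\mathbf E[D_t\log D_t].$$

The function $H_Z$ is nonnegative and additive over independent summands. We write $W\le_{\rm disp}\widetilde W$ if $q_{\widetilde W}-q_W$ is nondecreasing.

**Lemma 2.1.** *If $H_Z\le H_{\widetilde Z}$ on $\mathbb R$, then $W_Z\le_{\rm disp}W_{\widetilde Z}$.*

*Proof.* Objects belonging to $\widetilde Z$ carry a tilde. For $s>0$ let $\gamma(s)=1/\sup\{t\ge0:H_Z(t)\le s\}$, with $1/\infty=0$. The substitution $s=\Lambda^*(z)$ gives, for $r\ge0$,

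$$A(r):=\int_{\{\mu\le z<\overline z:\ \Lambda^*(z)\ge r\}}e^{-\Lambda^*(z)}\,dz=e^{-r}\int_0^\infty e^{-s}\gamma(r+s)\,ds.$$

Since $\gamma$ is nonincreasing, so is $e^rA(r)$. The hypothesis gives $\gamma\le\widetilde\gamma$, hence $A\le\widetilde A$. Taking $r=0$ and arguing in the same way to the left of the means, we get $\kappa\le\widetilde\kappa$.

Fix $u\in(0,1)$. Let $x$ and $\widetilde x$ be the $u$-quantiles of the two noises, and put $r=\Lambda^*(x)$ and $\widetilde r=\widetilde\Lambda^*(\widetilde x)$. The quantile functions have derivatives $\kappa e^r$ and $\widetilde\kappa e^{\widetilde r}$ at $u$, so we must show that $\kappa e^r\le\widetilde\kappa e^{\widetilde r}$.

This is clear if $r\le\widetilde r$. Suppose that $r>\widetilde r$. After reflecting both variables if necessary, we have $x\ge\mu$. The domain of integration in $\widetilde A(\widetilde r)$ is contained in $[\widetilde x,\infty)$, on whichever side of $\widetilde\mu$ the point $\widetilde x$ lies. Therefore

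$$(1-u)\kappa e^r=e^rA(r)\le e^{\widetilde r}A(\widetilde r)\le e^{\widetilde r}\widetilde A(\widetilde r)\le(1-u)\widetilde\kappa e^{\widetilde r}.\qquad∎$$

We define the rule by

$$y_{i,S}=\text{the quantile function of }\ \mathbf E[X_i\mid X_i+W_{X_S}].\tag{2.2}$$

The noise serves only to compute these functions. The share actually paid is $y_{i,S}(U_S)$.

**2.2. The payment of the insurer.** Each share in (2.2) is computed separately. Their sum is nevertheless controlled.

**Lemma 2.2.** *Suppose that each $X_i$, $i\in S$, takes values in an interval of length $b$. Then, with $W=W_{X_S}$,*

$$\Big|\sum_{i\in S}y_{i,S}(u)-q_W(u)\Big|\le b\qquad\text{for almost all } u.$$

*Proof.* We use the notation above for $Z=X_S$. Let $X_i\in[a_i,a_i+b]$ and $\Lambda_i(t)=\log\mathbf Ee^{tX_i}$. By Lemma A.1(a), for almost all $u$,

$$y_{i,S}(u)=\frac{\mathbf E[X_if(w_i-X_i)]}{\mathbf E[f(w_i-X_i)]},\qquad w_i=q_{X_i+W}(u).$$

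Put $z=q_W(u)+b$. If $z\ge\overline z$, then

$$\sum_i y_{i,S}(u)\le\sum_i\operatorname{ess\,sup}X_i=\overline z\le z.$$

Otherwise let $t=\tau(z)$. The function $s\mapsto e^{ts}f(s)$ is nondecreasing on $(-\infty,z]$. Since $w_i\le q_W(u)+a_i+b$, we have $w_i-x\le z$ for all $x\ge a_i$. Hence $\chi_i(x)=e^{-tx}f(w_i-x)$ is nonincreasing on $[a_i,a_i+b]$. Chebyshev's association inequality under $\mathbf P_t$ gives

$$y_{i,S}(u)=\frac{\mathbf E_t[X_i\chi_i(X_i)]}{\mathbf E_t[\chi_i(X_i)]}\le\mathbf E_tX_i=\Lambda_i'(t).$$

The right hand sides add up to $\Lambda'(t)=z$. The lower bound follows by reflection. ∎

**Theorem 2.3.** *For independent bounded losses, (2.2) is a population monotone comonotone rule. There is an absolute constant $C_1$ such that*

$$|R_S|\le C_1b\quad\text{a.s.}$$

*whenever each loss in $S$ takes values in an interval of length $b$.*

*Proof.* If $S\subseteq T$, then $H_{X_S}\le H_{X_T}$. Lemma 2.1 gives $W_{X_S}\le_{\rm disp}W_{X_T}$, and (1.3) follows from Lemma A.1. By Proposition B.1 the quantile functions of $X_S$ and $W_{X_S}$ differ by at most $C_0b$. Since $X_S=q_{X_S}(U_S)$, Lemma 2.2 proves the claim with $C_1=C_0+1$. ∎

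## 3. Unbounded losses

We now assume only integrability. The noise will be built from truncated losses, and the truncation will depend on the pool and on the level $\alpha$. A member's own loss is never truncated in the observation. This is what preserves population monotonicity when the truncation level rises.

**3.1. A fixed level.** For $k\in\mathbb Z$ put

$$X_i^{(k)}=\max(-2^k,\min(X_i,2^k)),\qquad X_S^{(k)}=\sum_{i\in S}X_i^{(k)}.$$

Let $k_S(\alpha)$ be the least integer $k$ with $2^k\ge2\,\mathrm{ES}_\alpha(M_S)$. It is nonincreasing in $\alpha$ and nondecreasing in $S$.

For $k\ge k_S(1)$ we have $\mathbf P(|X_i|\ge2^k)\le1/2$, so the truncated losses are nonconstant. Let $W_S^k$ be the noise of $X_S^{(k)}$. With $G$ as in (A.1), define

$$G_{i,S}^k(\alpha)=G(X_i,W_S^k;\alpha).$$

By Lemma A.1(a) this function is concave, and

$$\alpha\mathbf EX_i\le G_{i,S}^k(\alpha)\le L_{X_i}(\alpha).\tag{3.1}$$

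**Lemma 3.1.** *Let $i\in S\subseteq T$, $k\ge k_S(1)$ and $l\ge\max(k,k_T(1))$. Then $G_{i,T}^l\le G_{i,S}^k$.*

*Proof.* Fix $j\in S$ and $t\in\mathbb R$. Let $D$ and $\widetilde D$ be the Esscher densities of $X_j^{(k)}$ and $X_j^{(l)}$. The variables $\log D$ and $\widetilde D/D$ are monotone functions of $X_j$ in the same direction. Hence

$$\mathbf E[\widetilde D\log\widetilde D]\ge\mathbf E[\widetilde D\log D]\ge\mathbf E[D\log D].$$

The first inequality is the nonnegativity of relative entropy. The second is Chebyshev's association inequality under $D\,d\mathbf P$. Summing over $j$ and adding the nonnegative terms for $T\setminus S$ gives $H_{X_S^{(k)}}\le H_{X_T^{(l)}}$. Now apply Lemmas 2.1 and A.1(b). ∎

We shall use the following consequence of independence. If $\mathbf P(M_S>b)\le1/2$ and $p\ge0$, then

$$\sum_{i\in S}\mathbf E\big[|X_i|^p1_{\{|X_i|>b\}}\big]\le2\,\mathbf E\big[M_S^p1_{\{M_S>b\}}\big].\tag{3.2}$$

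To see this, restrict the expectation on the right to the disjoint events on which exactly one $|X_i|$ exceeds $b$.

**Lemma 3.2.** *If $k\ge k_S(\alpha)$, then*

$$\Big|\sum_{i\in S}G_{i,S}^k(\alpha)-L_{X_S}(\alpha)\Big|\le C_2\,\alpha\,2^k,\qquad C_2=2C_1+3.$$

*Proof.* Put $b=2^k$ and $W=W_S^k$. From

$$b\min(\alpha,\mathbf P(M_S>b))\le L_{M_S}(\alpha)\le\alpha b/2$$

we obtain $\mathbf P(M_S>b)\le\alpha/2$. Let $\Delta_i=\mathbf E[|X_i|1_{\{|X_i|>b\}}]$. By (3.2),

$$\sum_i\Delta_i\le2L_{M_S}(\alpha)\le\alpha b.$$

Choose $w,w'$ so that $B=\{X_i+W>w\}$ and $B'=\{X_i^{(k)}+W>w'\}$ both have probability $\alpha$. Depending on the order of $w$ and $w'$, one of $B\setminus B'$ and $B'\setminus B$ is contained in $\{|X_i|>b\}$. These two differences have equal probability. Consequently

$$\big|G_{i,S}^k(\alpha)-G(X_i^{(k)},W;\alpha)\big|\le\mathbf E(|X_i|-b)_++2b\,\mathbf P(|X_i|>b)\le2\Delta_i.$$

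Theorem 2.3, applied to the truncated losses, gives

$$\Big|\sum_iG(X_i^{(k)},W;\alpha)-L_{X_S^{(k)}}(\alpha)\Big|\le2C_1\alpha b.$$

Finally $|L_{X_S}-L_{X_S^{(k)}}|\le\sum_i\Delta_i$ by (1.2). Adding these estimates proves the lemma. ∎

**3.2. All levels simultaneously.** The function

$$\ell_{i,S}(\alpha)=G_{i,S}^{k_S(\alpha)}(\alpha)$$

need not be concave, so it need not describe a share. Let $L_{i,S}$ be its least concave majorant on $(0,1]$. The next lemma shows that these corrections remain small after summation over all members.

**Lemma 3.3.** *For all $S$ and $\alpha$,*

$$\sum_{i\in S}\big(L_{i,S}(\alpha)-\ell_{i,S}(\alpha)\big)\le3C_2\,\alpha\,2^{k_S(\alpha)}.$$

*Proof.* We omit $S$ and put $k_0=k(1)$. Since $\mathrm{ES}_\alpha(M)$ is continuous in $\alpha$, the function $k(\cdot)$ has jumps of size one, which can accumulate only at $0$. Let $\alpha_k$, when it exists, be the point at which $k(\cdot)$ equals $k$ and immediately to the left of which it equals $k+1$. Put

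$$\lambda_{i,k}=\frac{G_i^k(\alpha_k)-G_i^{k+1}(\alpha_k)}{\alpha_k}.$$

These numbers are nonnegative by Lemma 3.1. Lemma 3.2 applies at $\alpha_k$ to both $k$ and $k+1$, so

$$\sum_i\lambda_{i,k}\le3C_22^k.\tag{3.3}$$

Define

$$\Phi_i^k(\alpha)=G_i^k(\alpha)+\alpha\sum_{k_0\le l<k}\lambda_{i,l},\qquad \Psi_i^k=\min_{k_0\le j\le k}\Phi_i^j,\qquad \Psi_i(\alpha)=\Psi_i^{k(\alpha)}(\alpha).$$

Each $\Psi_i^k$ is concave and continuous. We have $\Psi_i^{k+1}\le\Psi_i^k$, with equality at $\alpha_k$ because $\Phi_i^{k+1}(\alpha_k)=\Phi_i^k(\alpha_k)$. Thus $\Psi_i$ is continuous. If $\alpha_k<1$, the one-sided derivatives satisfy

$$(\Psi_i^{k+1})'_-(\alpha_k)\ge(\Psi_i^k)'_-(\alpha_k)\ge(\Psi_i^k)'_+(\alpha_k).$$

Hence $\Psi_i$ is concave on $(0,1]$.

For $k_0\le j\le k(\alpha)$, Lemma 3.1 gives $\Phi_i^j(\alpha)\ge G_i^j(\alpha)\ge\ell_i(\alpha)$. So $\Psi_i$ is a concave majorant of $\ell_i$, and

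$$L_i(\alpha)\le\Psi_i(\alpha)\le\ell_i(\alpha)+\alpha\sum_{k_0\le l<k(\alpha)}\lambda_{i,l}.$$

Sum over $i$ and use (3.3). ∎

We can now prove the main result.

**Theorem 3.4.** *There are an absolute constant $C$ and a population monotone comonotone rule, defined for all independent integrable losses, such that*

$$|\mathrm{ES}_\alpha(Y_S)-\mathrm{ES}_\alpha(X_S)|\le C\,\mathrm{ES}_\alpha(M_S)$$

*for every pool $S$ and every $\alpha\in(0,1]$.*

*Proof.* By (3.1) and the concavity of $L_{X_i}$,

$$\alpha\mathbf EX_i\le L_{i,S}(\alpha)\le L_{X_i}(\alpha).$$

Thus $L_{i,S}$ extends to a continuous concave function on $[0,1]$ with endpoint values $0$ and $\mathbf EX_i$. The function $y_{i,S}(u)=(L_{i,S})'_+(1-u)$ is nondecreasing and integrable. The share $Y_{i,S}=y_{i,S}(U_S)$ satisfies $L_{Y_{i,S}}=L_{i,S}$. In particular $Y_{i,S}\le_{\rm cx}X_i$.

If $i\in S\subseteq T$, then $k_S\le k_T$, and Lemma 3.1 gives $\ell_{i,T}\le\ell_{i,S}$. Taking least concave majorants preserves this inequality, which proves (1.3).

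By comonotonicity, $L_{Y_S}=\sum_iL_{i,S}$. Lemmas 3.2 and 3.3 yield

$$|L_{Y_S}(\alpha)-L_{X_S}(\alpha)|\le4C_2\,\alpha\,2^{k_S(\alpha)}.$$

Since $2^{k_S(\alpha)}<4\,\mathrm{ES}_\alpha(M_S)$, the claim holds with $C=16C_2$. ∎

**Remarks 3.5.** (a) The estimate passes to mixtures of Expected Shortfalls and to suprema of such mixtures. Thus

$$|\varrho(Y_S)-\varrho(X_S)|\le C\varrho(M_S)$$

for every law invariant coherent risk measure in the form of Kusuoka (2001), whenever these values are finite. One rule serves all of them.

(b) For $n$ identically distributed losses of finite variance and fixed $\alpha<1$, the risk loading $\mathrm{ES}_\alpha(X_S)-\mathbf EX_S$ has order $\sqrt n$. On the other hand $\mathrm{ES}_\alpha(M_S)\le\mathbf EM_S/\alpha=o(\sqrt n)$. Asymptotically the members therefore carry the whole loading.

Theorem 3.4 compares risk values. If the population is known in advance, the payment itself can also be bounded.

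**Corollary 3.6.** *Let $N$ be finite, $1\le p<\infty$, and let $X_i\in L^p$, $i\in N$, be independent. There are shares $Y_{i,S}$, $S\subseteq N$, which are nondecreasing in $U_S$, satisfy (1.3), and obey*

$$\|R_S\|_p\le C(p)\|M_N\|_p.$$

*Here $C(p)$ depends only on $p$, while the shares may depend on all laws in $N$.*

*Proof.* Choose $k$ with $2\|M_N\|_p\le2^k<4\|M_N\|_p$. Put $Z_i=X_i-X_i^{(k)}$, and let $J$ be the number of nonzero $Z_i$. By (3.2), $\mathbf EJ\le1$, so independence gives $\mathbf Ee^J\le e^{e-1}$. Using independence and (3.2) again,

$$\mathbf E\Big(\sum_i|Z_i|\Big)^p\le\sum_i\mathbf E[J^{p-1}|Z_i|^p]\le2\,\mathbf E[(1+J)^{p-1}]\,\mathbf EM_N^p.$$

Take the functions (2.2) for the truncated losses, evaluate them at $U_S$, and add $\mathbf EZ_i$. Since $X_i^{(k)}$ and $Z_i$ are comonotone, $X_i^{(k)}+\mathbf EZ_i\le_{\rm cx}X_i$. Hence (1.3) holds. The quantile coupling minimizes $L^p$-distance, so Theorem 2.3 gives

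$$\|R_S\|_p\le C_12^{k+1}+2\Big\|\sum_i|Z_i|\Big\|_p.\qquad∎$$

**3.3. A lower bound.** The order of one claim in Theorems 2.3 and 3.4 cannot be improved.

**Proposition 3.7.** *Let $X_1,\dots,X_4$ be independent. Suppose that they take the values $1,1,2,2$ with probabilities $10^{-3},10^{-4},10^{-5},10^{-6}$ respectively, and are zero otherwise. For any comonotone shares satisfying (1.3) there are $S$ and $\alpha$ with*

$$\|R_S\|_\infty\ge|\mathrm{ES}_\alpha(Y_S)-\mathrm{ES}_\alpha(X_S)|>\frac2{70}\ge\frac{\|M_S\|_\infty}{70}.$$

*Proof.* Write

$$\langle S\rangle_r=\mathrm{ES}_{10^{-r}}(Y_S)=\sum_{i\in S}\mathrm{ES}_{10^{-r}}(Y_{i,S}).$$

No summand decreases when $r$ increases or $S$ shrinks. Hence

$$\begin{aligned}&\langle1234\rangle_8+\langle124\rangle_6+\langle23\rangle_4+\langle34\rangle_5\\&\qquad\le\langle124\rangle_8+\langle23\rangle_8+\langle34\rangle_8+\langle12\rangle_6+\langle3\rangle_4+\langle4\rangle_5.\end{aligned}\tag{3.4}$$

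Indeed, match members $1,2$ of $\langle1234\rangle_8$ with $\langle124\rangle_8$, member $3$ with $\langle23\rangle_8$, and member $4$ with $\langle34\rangle_8$. The unused summands of these three terms belong to members $4,2,3$. They dominate the corresponding summands of $\langle124\rangle_6$, $\langle23\rangle_4$ and $\langle34\rangle_5$. The last three terms dominate what remains.

Now replace $Y_S$ by $X_S$ in (3.4). The terms on the left are at least $3,2,1,2$, since the events $\{X_1+X_3=3\}$, $\{X_4=2\}$, $\{X_2=1\}$ and $\{X_3=2\}$ have the required probabilities. By (1.2) with $d=2,2,2,1,0,0$, the terms on the right are at most

$$2.11,\quad2.1,\quad2.002,\quad1.1,\quad0.2,\quad0.2.$$

The totals are $8$ and $7.712$. So the replacement changes one of the ten terms by at least $0.0288>2/70$. ∎

## 4. Whether every insurance taker gains

We return to (1.1) with nonnegative losses. A *concave distortion* is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The functional

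$$\varrho_g(Y)=\int_0^1q_Y(1-u)\,dg(u)$$

is a mixture of Expected Shortfalls and is nondecreasing in $g$. For $Y\ge0$ it equals $\int_0^\infty g(\mathbf P(Y>x))\,dx$.

Insurance taker $i$ uses $\varrho_{g_i}$, and the insurer charges $\pi=(1+\theta)\varrho_h$. Here $\theta\ge0$, and $g_i,h$ are arbitrary concave distortions. This includes the expected value principle. We assume that $\pi(X_i)<\infty$ and take $\widehat\varrho_S$ over integrable allocations. The function

$$g_S=\min\Big((1+\theta)h,\ \min_{i\in S}g_i\Big)$$

is again a concave distortion. We first recall the standard solution by layers (cf. Jouini et al. (2008)).

**Proposition 4.1.** *We have $v(S)=\varrho_{g_S}(X_S)$, and this value is attained.*

*Proof.* Let $R=I(X_S)$ be admissible and $\sum_iZ_i=X_S-R+\pi(R)$. Subadditivity and cash invariance give

$$\sum_i\varrho_{g_i}(Z_i)\ge\varrho_{g_S}(X_S-R)+\pi(R)\ge\varrho_{g_S}(X_S).$$

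Conversely, partition $[0,\infty)$ into Borel sets $B_0$ and $B_i$, $i\in S$, according to which of $(1+\theta)h$ and the $g_i$ is smallest at $\mathbf P(X_S>x)$. Put $I(x)=\int_0^x1_{B_0}$. Let member $i$ pay $\int_0^{X_S}1_{B_i}$ and an equal part of the premium. The total risk is then $\int_0^\infty g_S(\mathbf P(X_S>x))\,dx$. ∎

In particular $v(S)\le\sum_{i\in S}v(\{i\})$, which is the comparison of totals considered by Kiesel and Rüschendorf (2013). Theorem 3.4 gives a comparison for each member.

**Theorem 4.2.** *Let the losses be independent and nonnegative, and let the risk functionals and the pricing rule be as above. There are numbers $x_{i,S}$, depending only on $\pi$ and on the laws and distortions of the members of $S$, such that*

$$x_{i,T}\le x_{i,S}\le v(\{i\})\quad\text{for } i\in S\subseteq T,\qquad\Big|\sum_{i\in S}x_{i,S}-v(S)\Big|\le C\,\pi(M_S).$$

*Here $C$ is the absolute constant of Theorem 3.4.*

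*Proof.* Take the shares of Theorem 3.4 and put $x_{i,S}=\varrho_{g_S}(Y_{i,S})$. The first assertion follows from $g_T\le g_S\le g_{\{i\}}$, (1.3) and Proposition 4.1. By comonotone additivity and Remark 3.5(a),

$$\Big|\sum_ix_{i,S}-v(S)\Big|=|\varrho_{g_S}(Y_S)-\varrho_{g_S}(X_S)|\le C\varrho_{g_S}(M_S)\le C\pi(M_S).\qquad∎$$

No lottery is needed to implement this. The coalition buys the optimal contract of Proposition 4.1 and makes cash transfers that leave member $i$ with risk $x_{i,S}$. These transfers balance up to $C\pi(M_S)$, and the balance may be a surplus or a deficit. Moreover, a subgroup $S$ of any pool $T$ can gain at most $C\pi(M_S)$ by leaving, since $\sum_{i\in S}x_{i,T}\le v(S)+C\pi(M_S)$.

## Appendix A. Observations with log-concave noise

Let $X$ be integrable, and let $W$ be independent of $X$ with a log-concave density $f$. For $0<\alpha\le1$ put

$$G(X,W;\alpha)=\mathbf E[X1_{\{X+W>w\}}],\qquad\text{where }\mathbf P(X+W>w)=\alpha.\tag{A.1}$$

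We take $w=-\infty$ if $\alpha=1$. Part (a) below is the classical monotone likelihood ratio argument. Part (b) is a form of the comparison of location experiments due to Lehmann (1988).

**Lemma A.1.** (a) *The function $\phi(w)=\mathbf E[Xf(w-X)]/\mathbf E[f(w-X)]$ is nondecreasing on the set where its denominator is positive. The variable $Y=\mathbf E[X\mid X+W]$ satisfies*

$$q_Y=\phi\circ q_{X+W}\ \text{a.e.},\qquad L_Y=G(X,W;\cdot),\qquad Y\le_{\rm cx}X.$$

(b) *If $\widetilde W$ is another such noise and $W\le_{\rm disp}\widetilde W$, then $G(X,\widetilde W;\cdot)\le G(X,W;\cdot)$.*

*Proof.* (a) Let $X'$ be an independent copy of $X$ and let $w<w'$. By log-concavity,

$$(X'-X)\big(f(w-X)f(w'-X')-f(w-X')f(w'-X)\big)\ge0.$$

Taking expectations gives $\phi(w)\le\phi(w')$. The other assertions follow from $Y=\phi(X+W)$ and Jensen's inequality.

(b) Let $\alpha<1$, and let $w,\widetilde w$ be the two thresholds. Put $a=w-q_W$ and $\widetilde a=\widetilde w-q_{\widetilde W}$. Both $a$ and $\widetilde a-a$ are nonincreasing. Let $\chi(x)$ be the Lebesgue measure of $\{u:a(u)<x\}$, and define $\widetilde\chi$ likewise. Then $\mathbf E\chi(X)=\mathbf E\widetilde\chi(X)=\alpha$, and we must show that $\mathbf E[X(\chi-\widetilde\chi)(X)]\ge0$.

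If $\chi-\widetilde\chi$ has constant sign, it vanishes at $X$ almost surely. Otherwise let $\chi(x)>\widetilde\chi(x)$ and $\chi(y)<\widetilde\chi(y)$. There are $u,u'$ with

$$a(u)<x\le\widetilde a(u),\qquad\widetilde a(u')<y\le a(u').$$

It follows that $u<u'$, and hence $y\le a(u')\le a(u)<x$. Thus there is a real $d$ with $(x-d)(\chi-\widetilde\chi)(x)\ge0$ for all $x$. Taking expectations completes the proof. ∎

## Appendix B. Quantiles of a sum and of its noise

We use the conjugate measure method, as in Talagrand (1995) and Fan, Grama and Liu (2012). A bounded quantile error in terms of the Cramér transform is known for binomial laws (Zubkov and Serov (2013)) and was suggested more generally by Reiczigel, Rejtő and Tusnády (2011). We prove the version needed above, without optimizing the constant.

**Proposition B.1.** *Let $Z$ be a nonconstant finite sum of independent variables, each with values in an interval of length $b$. Then $|q_Z-q_{W_Z}|\le C_0b$ on $(0,1)$, where $C_0$ is absolute.*

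*Proof.* By scaling we may assume that $b=1$. Write $W=W_Z$. For $t\in\mathbb R$ put $x=\Lambda'(t)$, $\sigma^2=\Lambda''(t)$ and

$$\psi(y)=\Lambda^*(x+y)-\Lambda^*(x)-ty,$$

with $\psi(y)=\infty$ if $x+y\notin(\underline z,\overline z)$. Let $\nu_1$ be the law of $Z-x$ under $\mathbf P_t$. Let $\nu_2$ be the law with density $e^{-\psi}/\kappa_t$, where

$$\kappa_t=\int_{\underline z}^{\overline z}e^{tz-\Lambda(t)-\Lambda^*(z)}\,dz.$$

For Borel sets $B$,

$$\begin{aligned}\mathbf P(Z-x\in B)&=e^{-\Lambda^*(x)}\int_Be^{-ty}\,d\nu_1,\\ \mathbf P(W-x\in B)&=\frac{\kappa_t}{\kappa_0}\,e^{-\Lambda^*(x)}\int_Be^{-ty}\,d\nu_2.\end{aligned}\tag{B.1}$$

*Step 1.* Let $\Phi$ be the standard normal distribution function. We show that, for an absolute $K\ge2$ and $j=1,2$,

$$\int|y|\,d\nu_j\le1+\sigma,\qquad\sup_y|\nu_j(-\infty,y]-\Phi(y/\sigma)|\le\frac K\sigma,\qquad\Big|\int y\,d\nu_j\Big|\le K.\tag{B.2}$$

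Under $\mathbf P_t$ the summands remain independent, and after centering they are bounded by $1$. Their third absolute moments therefore add up to at most $\sigma^2$. The Berry–Esseen theorem gives the middle estimate for $j=1$, and the other two are clear.

The same moment bound gives $|\Lambda'''|\le\Lambda''$. Hence $V=\Lambda''\circ\tau$ is $1$-Lipschitz. It tends to zero at both endpoints, because $V(z)\le(\overline z-z)(z-\underline z)$. In particular $x$ has distance at least $V(x)=\sigma^2$ from each endpoint. Since $\psi''(y)=1/V(x+y)$ and $\psi(0)=\psi'(0)=0$, we get

$$y\psi'(y)\ge\frac{y^2}{\sigma^2+|y|},\qquad\frac{y^2}{2(\sigma^2+|y|)}\le\psi(y)\le\frac{y^2}{2(\sigma^2-|y|)}.\tag{B.3}$$

The first inequality holds where $\psi$ is finite, and the last holds for $|y|<\sigma^2$.

Integration by parts gives $\int y\psi'\,d\nu_2\le1$. For $m=\int|y|\,d\nu_2$, the Cauchy–Schwarz inequality and (B.3) then give $m^2\le\sigma^2+m$. So $m\le1+\sigma$. For $\sigma\le1$ this proves all of (B.2).

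Let $\sigma\ge1$. By (B.3) and the mean value theorem,

$$\big|e^{-\psi(\sigma s)}-e^{-s^2/2}\big|\le\begin{cases}2\sigma^{-1}|s|^3e^{-s^2/3},&|s|\le\sigma/2,\\ e^{-\sigma|s|/6},&|s|>\sigma/2.\end{cases}$$

The integral of this bound against $(1+|s|)\,ds$ is $O(1/\sigma)$. Also $\int e^{-\psi(\sigma s)}ds\ge\int_{-1/2}^{1/2}e^{-s^2}ds$. Thus the law of $y/\sigma$ under $\nu_2$ is within $O(1/\sigma)$ of the standard normal law in total variation, and its mean is $O(1/\sigma)$. All implied constants are absolute, so (B.2) follows.

As $(\log\kappa_t)'=\int y\,d\nu_2$, we also obtain

$$e^{-K|t|}\le\kappa_t/\kappa_0\le e^{K|t|}.\tag{B.4}$$

*Step 2.* Put $a=20K$ and $c=4(1+a)$. We claim that, for $t\ge0$ and $j,l\in\{1,2\}$,

$$e^{Kt}\int_{[c,\infty)}e^{-ty}\,d\nu_j\le\int_{[-c,\infty)}e^{-ty}\,d\nu_l.\tag{B.5}$$

If $\sigma<a$, Markov's inequality gives $\nu_j[c,\infty)\le1/4$ and $\nu_l[-c/2,c/2]\ge1/2$. The left side is then at most $e^{(K-c)t}/4$, and the right side is at least $e^{-ct/2}/2$. This suffices because $K\le c/2$.

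Let $\sigma\ge a$, and put $\Gamma=\int_0^\infty e^{-ty}\,d\Phi(y/\sigma)$. Consider a function with values in $[0,1]$ whose superlevel sets are intervals. By (B.2), its integrals under $\nu_1$ and $\nu_2$ each differ from its integral under $N(0,\sigma^2)$ by at most $2K/\sigma$. The left side of (B.5) is therefore at most

$$\int_{[a,\infty)}e^{-t(y-a)}\,d\nu_j\le\Gamma+2K/\sigma.$$

The standard normal density exceeds $1/5$ on $[-1,0]$. So the right side is at least

$$\int_{[-a,\infty)}e^{-ty_+}\,d\nu_l\ge\Gamma+\frac a{5\sigma}-\frac{2K}\sigma=\Gamma+\frac{2K}\sigma.$$

This proves (B.5).

*Step 3.* Let $(\xi,\eta)$ be $(Z,W)$ or $(W,Z)$. By (B.1), (B.4) and (B.5),

$$\mathbf P(\xi\ge x+c)\le\mathbf P(\eta\ge x-c)$$

for $\mu\le x<\overline z$. For $x\ge\overline z$ this is trivial. Taking limits from the right, we obtain

$$\mathbf P(\xi>x+c)\le\mathbf P(\eta>x-c)\tag{B.6}$$

for $x\ge\mu$. The same argument for $-Z$ gives $\mathbf P(\eta\le x-c)\le\mathbf P(\xi\le x+c)$ for $x\le\mu$, which is again (B.6). Hence $q_\xi\le q_\eta+2c$, and the proposition holds with $C_0=2c$. ∎

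## References

C. Blier-Wong and J.-G. Lauzier (2026), *Designing entry-monotone risk-sharing pools*, arXiv:2606.00972.

K. Borch (1962), *Equilibrium in a reinsurance market*, Econometrica 30, 424–444.

X. Chen, X. Gao, Z. Hu, and Q. Wang (2019), *Population monotonicity in newsvendor games*, Management Sci. 65, 2142–2160.

X. Chen, Z. Hu, and S. Wang (2017), *Stable risk sharing and its monotonicity*, working paper.

H. E. Daniels (1954), *Saddlepoint approximations in statistics*, Ann. Math. Statist. 25, 631–650.

M. Denuit and J. Dhaene (2012), *Convex order and comonotonic conditional mean risk sharing*, Insurance Math. Econom. 51, 265–270.

M. Denuit and C. Y. Robert (2021), *From risk sharing to pure premium for a large number of heterogeneous losses*, Insurance Math. Econom. 96, 116–126.

B. Efron (1965), *Increasing properties of Pólya frequency functions*, Ann. Math. Statist. 36, 272–279.

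X. Fan, I. Grama, and Q. Liu (2012), *Sharp large deviation probabilities for sums of independent bounded random variables*, arXiv:1206.2501.

E. Jouini, W. Schachermayer, and N. Touzi (2008), *Optimal risk sharing for law invariant monetary utility functions*, Math. Finance 18, 269–292.

S. Kiesel and L. Rüschendorf (2013), *On the optimal reinsurance problem*, Appl. Math. (Warsaw) 40, 259–280.

S. Kusuoka (2001), *On law invariant coherent risk measures*, Adv. Math. Econ. 3, 83–95.

M. Landsberger and I. Meilijson (1994), *Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion*, Ann. Oper. Res. 52, 97–106.

E. L. Lehmann (1988), *Comparing location experiments*, Ann. Statist. 16, 521–533.

M. Ludkovski and L. Rüschendorf (2008), *On comonotonicity of Pareto optimal risk sharing*, Statist. Probab. Lett. 78, 1181–1188.

J. Reiczigel, L. Rejtő, and G. Tusnády (2011), *A sharpening of Tusnády's inequality*, arXiv:1110.3627.

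L. Rüschendorf (2009), *On the distributional transform, Sklar's theorem, and the empirical copula process*, J. Statist. Plann. Inference 139, 3921–3927.

Y. Sprumont (1990), *Population monotonic allocation schemes for cooperative games with transferable utility*, Games Econom. Behav. 2, 378–394.

M. Talagrand (1995), *The missing factor in Hoeffding's inequalities*, Ann. Inst. H. Poincaré Probab. Statist. 31, 689–702.

A. M. Zubkov and A. A. Serov (2013), *A complete proof of universal inequalities for the distribution function of the binomial law*, Theory Probab. Appl. 57, 539–544.
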